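# A Short Proof of the Exactness of Mixed-Integer Models for Piecewise Linear Function Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebennack and Krasko (2020) fit a continuous piecewise linear (PWL) function with bounded slopes and intercepts to univariate data by mixed-integer linear or convex quadratic programming. Their main theorem says that these models return a globally optimal fit for the sum of absolute differences, the sum of squared differences and the maximum difference. We give a direct, self-contained proof. It uses no intermediate non-convex model, no formula for the breakpoints and no prior existence result. Its one geometric step either deletes a segment or replaces it by a convex combination of itself and its neighbor, which preserves all bounds automatically. The Big-M constants must be valid, and for negative abscissae this requires an absolute value missing from the original formula. We also give a short proof of finite convergence of the associated algorithm for continuous functions, provided that the mesh tends to zero or the computed point of largest error is added in each iteration.

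*Key words:* piecewise linear function; linear spline; free breakpoints; mixed-integer linear programming (MILP); function fitting; global optimization

## 1. Introduction

A continuous piecewise linear (PWL) function is a sequence of lines in which neighbors meet at breakpoints. When such a function is fitted to data and the breakpoints are free, the requirement that neighbors meet is bilinear in the unknowns. This leads to the non-convex models of Toriello and Vielma (2012) and Goldberg et al. (2014); the latter was corrected by Goldberg et al. (2021).

Rebennack and Krasko (2020) and Kong and Maravelias (2020) remove the breakpoint variables. They assign the data points to lines and impose continuity by linear constraints. Warwicker and Rebennack (2022) compare the two approaches. The main theorem of Rebennack and Krasko (2020, Theorem 2) states that their models are exact for $I$ data points with distinct abscissae, $B\le I$ breakpoints and given bounds on slopes and intercepts. The difficulty is that the models cannot skip a line between one data point and the next, whereas a PWL function may have entire segments there. These segments must be removed without changing the fitted values, adding breakpoints or violating the bounds.

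The original argument has two stages. The first treats a non-convex model. It starts from an optimal function, replaces it by a chord wherever two data points enclose several breakpoints, and asserts that the chord respects the bounds. The second passes to linear constraints by writing each breakpoint as a quotient and distinguishing positive, negative and zero denominators. The chord step is brief, but its assertion about the intercept can fail (Example 1). Narula et al. (2026, Remarks 2 and 5) also argue through the quotient. They treat segments without data points by splitting another segment, which restores the number of segments but does not by itself reconnect the neighbors of the one removed.

Closely related normal forms are known when no bounds are prescribed. Cromme and Kunath (2017, Theorems 6 and 12) prove that a best fit exists by an extensive case analysis of minimizing sequences. They then locate its breakpoints by minimizing the number of those that are not data points. Ploussard et al. (2025, Theorem 1) tilt affine pieces, in any dimension, until each contains enough data points. Both normal forms say more than we need, but neither statement preserves given bounds on slopes and intercepts.

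We borrow the extremal choice and the tilting from these two papers. Reading continuity as a sign change of the difference of two lines also underlies the model of Kong and Maravelias (2020). What we add is that a segment only ever needs to be tilted *toward its neighbor*. The new line is then a convex combination of two old ones, and no slope or intercept has to be estimated.

Our contributions are as follows.

- For discrete data, we prove the exactness theorem for all three metrics, arbitrary bounds and any valid Big-M constants. The proof consists of one lemma with two cases and a check of the constraints. The non-convex model and the quotient are not used, and the existence of an optimal fit is a conclusion.
- For continuous functions, we derive finite convergence (Rebennack and Krasko 2020, Theorem 3) from one separation estimate. It covers both a vanishing mesh and the addition of the computed point of largest error.

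Sect. 2 states the models and Sect. 3 proves that they are exact. Continuous functions are treated in Sect. 4, and Sect. 5 concludes.

## 2. Model Formulations for Discrete Data Fitting

### 2.1. Admissible Functions and Metrics

Fix data $(X_i,Y_i)\in\mathbb R^2$ with $X_1<\dots<X_I$, an integer $B$ with $2\le B\le I$, and non-empty compact intervals $[\underline C,\overline C]$ and $[\underline D,\overline D]$.

**Definition 1.** A line $x\mapsto cx+d$ is *admissible* if $c\in[\underline C,\overline C]$ and $d\in[\underline D,\overline D]$. A continuous function $p:[X_1,X_I]\to\mathbb R$ is *admissible with breakpoints* $X_1=r_1<\dots<r_B=X_I$ if it agrees with an admissible line on each $[r_b,r_{b+1}]$. The breakpoints $r_2,\dots,r_{B-1}$ are *interior*. We write $\mathcal P_B$ for the set of admissible functions with $B$ breakpoints. □

Neighboring segments may lie on the same line, so $\mathcal P_B$ contains the admissible functions with fewer breakpoints. The fitting problem is to minimize over $\mathcal P_B$ a distance $\varphi(p)$, which is one of

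$$\sum_{i=1}^I|Y_i-p(X_i)|,\qquad \sum_{i=1}^I\big(Y_i-p(X_i)\big)^2,\qquad \max_{i=1,\dots,I}|Y_i-p(X_i)|.$$

### 2.2. The Mixed-Integer Models

The models have a slope $c_b$ and an intercept $d_b$ for each $b=1,\dots,B-1$. We abbreviate

$$\ell_b(x)=c_bx+d_b,\qquad \Delta_b=\ell_{b+1}-\ell_b.$$

For $i=1,\dots,I$ and $b=1,\dots,B-1$, the constraints are

$$\sum_{b'=1}^{B-1}\delta_{i,b'}=1,\qquad \delta_{i,b}\in\{0,1\},\qquad \ell_b\text{ admissible},\tag{1a}$$

$$|Y_i-\ell_b(X_i)|\le\xi_i+M_i^{\mathrm a}(1-\delta_{i,b}),\qquad |\xi_i|\le M_i^{\mathrm a}.\tag{1b}$$

For $i=1,\dots,I-1$ and $b=1,\dots,B-2$, with $\gamma_b\in\{0,1\}$ and $\delta^+_{i,b},\delta^-_{i,b}\in[0,1]$, they are

$$\delta_{i+1,b+1}\le\delta_{i,b}+\delta_{i,b+1},\qquad \delta_{i+1,1}\le\delta_{i,1},\qquad \delta_{i,B-1}\le\delta_{i+1,B-1},\tag{1c}$$

$$\delta_{i,b}+\delta_{i+1,b+1}+\gamma_b-2\le\delta^+_{i,b},\qquad \delta_{i,b}+\delta_{i+1,b+1}+(1-\gamma_b)-2\le\delta^-_{i,b},\tag{1d}$$

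$$\Delta_b(X_i)\ge-M_i(1-\delta^+_{i,b}),\qquad \Delta_b(X_{i+1})\le M_{i+1}(1-\delta^+_{i,b}),\tag{1e}$$

$$\Delta_b(X_i)\le M_i(1-\delta^-_{i,b}),\qquad \Delta_b(X_{i+1})\ge-M_{i+1}(1-\delta^-_{i,b}).\tag{1f}$$

Model $\mathcal F^{\mathrm{abs}}_{\mathrm{MILP}}(B)$ minimizes $\sum_i\xi_i$, and model $\mathcal F^{\mathrm{sqr}}_{\mathrm{MIQP}}(B)$ minimizes $\sum_i\xi_i^2$. Model $\mathcal F^{\max}_{\mathrm{MILP}}(B)$ minimizes a single variable $\xi$, which replaces all $\xi_i$ and has the bound $|\xi|\le\max_iM_i^{\mathrm a}$ in place of theirs. These are the models of Rebennack and Krasko (2020, Table 2). We have omitted their variables $y_i$, which occur there only in their own bounds.

### 2.3. Big-M Constants

We call the constants *valid* if, for all $i$,

$$M_i^{\mathrm a}\ge\max_{\ell\text{ admissible}}|Y_i-\ell(X_i)|,\qquad M_i\ge\overline D-\underline D+|X_i|\,(\overline C-\underline C).\tag{2}$$

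The second inequality gives $|\Delta_b(X_i)|\le M_i$ for any admissible lines. The original formula has $X_i$ in place of $|X_i|$, which is the same condition when $X_i\ge0$. The following example shows that the absolute value cannot be dropped in general. It also shows why we do not use the original chord step.

**Example 1.** Take the abscissae $-3,-2,2,3$ with $Y_i=|X_i|$ and $B=4$. Allow slopes in $[-1,1]$ and intercepts in $[0,1]$. Then $p(x)=\max\{|x|,1\}$ belongs to $\mathcal P_4$ and fits the data exactly. It has two breakpoints between $-2$ and $2$, and its chord over this interval has the inadmissible intercept $2$.

Without the absolute value, (2) would allow $M_1=-5$. Constraints (1e)–(1f) would then give

$$5(1-\delta^+_{1,b})\le\Delta_b(X_1)\le-5(1-\delta^-_{1,b}).$$

This forces $\delta^\pm_{1,b}=1$, and hence $\Delta_b(X_1)=\Delta_b(X_2)=0$ for every $b$. All lines would coincide, and the exact fit would be lost. □

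## 3. A Direct Proof of Exactness for Discrete Data Fitting

### 3.1. One Breakpoint per Gap

We call $(X_i,X_{i+1}]$ the *gap with index* $i$.

**Lemma 1.** *For every $p\in\mathcal P_B$ there is an admissible $q$ with $B$ breakpoints such that $q(X_i)=p(X_i)$ for all $i$ and no gap contains two interior breakpoints.* □

*Proof.* Consider the admissible functions that agree with $p$ at all $X_i$, each with a list of at most $B$ breakpoints. Choose one, $q$, for which the sum of the gap indices of the interior breakpoints is smallest.

Suppose that gap $i$ contains at least two interior breakpoints, and let $u<v$ be the first two. Let $g_1,g_2,g_3$ be the lines of $q$ on $[X_i,u]$, on $[u,v]$ and immediately to the right of $v$.

*Case 1: $g_1$ and $g_3$ meet at some $w\in[X_i,v]$.* Use $g_1$ on $[X_i,w]$ and $g_3$ on $[w,v]$. This replaces the breakpoints $u$ and $v$ by $w$.

*Case 2: they do not meet there.* Say $g_3>g_1$ on $[X_i,v]$; the other sign is symmetric. The affine function $g_2-g_1$ vanishes at $u$ and is positive at $v$, because $g_2(v)=g_3(v)$. It is therefore negative at $X_i$, so

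$$g_2(X_i)<g_1(X_i)<g_3(X_i).$$

Hence some convex combination $g$ of $g_2$ and $g_3$ satisfies $g(X_i)=g_1(X_i)=q(X_i)$. Like $g_2$ and $g_3$, the line $g$ is admissible and takes the value $q(v)$ at $v$. Use $g$ on $[X_i,v]$. This replaces the breakpoint $u$ by $X_i$.

In both cases the new function is admissible, has no more breakpoints than $q$, and differs from $q$ only on $(X_i,v)$, which contains no data point. (A repeated breakpoint is listed once.) The sum of the gap indices has decreased, since $X_i$ lies in gap $i-1$ or is not interior. This contradicts the choice of $q$.

Finally, there are $I-1\ge B-2$ gaps. We may thus declare midpoints of unoccupied gaps to be breakpoints until there are exactly $B$. □

### 3.2. Passing Between Solutions and Functions

By (1a), choosing $\delta$ amounts to choosing for each $i$ the index $s(i)\in\{1,\dots,B-1\}$ with $\delta_{i,s(i)}=1$. In these terms, (1c) says exactly that

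$$s(i+1)-s(i)\in\{0,1\}\qquad\forall i=1,\dots,I-1.\tag{3}$$

**(A) Every feasible solution defines some $p\in\mathcal P_B$ with $\varphi(p)$ at most its objective value.**

If $s(i+1)=s(i)$, let $p=\ell_{s(i)}$ on $[X_i,X_{i+1}]$. Otherwise $s(i)=b$ and $s(i+1)=b+1$ for some $b$, and (1d) forces $\delta^+_{i,b}=1$ or $\delta^-_{i,b}=1$. By (1e) or (1f), $\Delta_b$ has a zero $w\in[X_i,X_{i+1}]$. Let $p=\ell_b$ on $[X_i,w]$ and $p=\ell_{b+1}$ on $[w,X_{i+1}]$.

Each definition gives $p(X_i)=\ell_{s(i)}(X_i)$ and $p(X_{i+1})=\ell_{s(i+1)}(X_{i+1})$, so $p$ is continuous. By (3) it changes lines at most $B-2$ times, so $p\in\mathcal P_B$. Constraint (1b) gives $|Y_i-p(X_i)|\le\xi_i$, or $\le\xi$ for the maximum difference. This proves (A).

**(B) For every $p\in\mathcal P_B$, some feasible solution has objective value $\varphi(p)$.**

Take $q$ from Lemma 1, with breakpoints $r_1,\dots,r_B$ and lines $\ell_1,\dots,\ell_{B-1}$. Let $s(i)-1$ be the number of interior breakpoints that are at most $X_i$. Then (3) holds and $\ell_{s(i)}(X_i)=q(X_i)=p(X_i)$. Put $\gamma_b=1$ if $\Delta_b$ is non-increasing and $\gamma_b=0$ otherwise, and put

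$$\delta^+_{i,b}=\delta_{i,b}\,\delta_{i+1,b+1}\,\gamma_b,\qquad \delta^-_{i,b}=\delta_{i,b}\,\delta_{i+1,b+1}\,(1-\gamma_b).$$

Then (1a), (1c) and (1d) hold. If $\delta^+_{i,b}=1$, then $\Delta_b$ is non-increasing and vanishes at $r_{b+1}\in(X_i,X_{i+1}]$, which gives (1e). If $\delta^+_{i,b}=0$, then (1e) follows from (2). The same argument with $\delta^-_{i,b}$ and increasing $\Delta_b$ gives (1f).

Finally, put $\xi_i=|Y_i-p(X_i)|$, or let $\xi$ be the largest of these numbers. Then (1b) holds by (2), and the objective value is $\varphi(p)$. This proves (B).

### 3.3. Correctness

Together, (A) and (B) give the theorem of Rebennack and Krasko (2020, Theorem 2).

**Theorem 1.** *Let $X_1<\dots<X_I$ and $Y_1,\dots,Y_I$ be real numbers, and let $2\le B\le I$. Let $[\underline C,\overline C]$ and $[\underline D,\overline D]$ be non-empty compact intervals, and let the Big-M constants satisfy (2). Then each of $\mathcal F^{\mathrm{abs}}_{\mathrm{MILP}}(B)$, $\mathcal F^{\mathrm{sqr}}_{\mathrm{MIQP}}(B)$ and $\mathcal F^{\max}_{\mathrm{MILP}}(B)$ has an optimal solution. Every optimal solution defines a function that minimizes the corresponding distance among all continuous PWL functions with $B$ breakpoints, slopes in $[\underline C,\overline C]$ and intercepts in $[\underline D,\overline D]$. The optimal value is this minimum distance.* □

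*Proof.* The feasible set is compact. It is non-empty by (B), applied to a single admissible line. Hence the optimal value $z^*$ is attained. Let $p^*$ be the function that (A) associates with an optimal solution. By (A) and (B),

$$\varphi(p^*)\le z^*\le\varphi(p)\qquad\forall p\in\mathcal P_B.$$

Thus $p^*$ is optimal, and taking $p=p^*$ gives $z^*=\varphi(p^*)$. □

**Remark 1.** The solution in (B) has $s(1)=1$ and $s(I)=B-1$. The theorem therefore also holds with the optional fixing $\delta_{1,1}=\delta_{I,B-1}=1$ suggested by Rebennack and Krasko (2020). □

## 4. Fitting Continuous Functions

Let $f$ be continuous on $[\underline X,\overline X]$, where $\underline X<\overline X$. Define $\mathcal P_B$ on this interval, write $\|\cdot\|$ for the maximum norm, and set $E^*=\inf_{p\in\mathcal P_B}\|p-f\|$. The algorithm of Rebennack and Krasko (2020) uses a tolerance $\varepsilon>0$. We denote the accuracy of its evaluation step by $\tau\in[0,\varepsilon/2]$; they take $\tau=\varepsilon/2$.

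**Algorithm 1.**

1. Choose a finite set $\mathcal I\subset[\underline X,\overline X]$ of more than $B$ points, including both endpoints.
2. Solve $\mathcal F^{\max}_{\mathrm{MILP}}(B)$ for the values of $f$ on $\mathcal I$, with valid constants, to within $\varepsilon/2$. Let $e$ be the objective value found and $p$ the function given by (A).
3. Find $x\in[\underline X,\overline X]$ with $E:=|p(x)-f(x)|\ge\|p-f\|-\tau$.
4. If $E-e\le\varepsilon/2$, return $p$ and $E$. Otherwise add finitely many points to $\mathcal I$ and go to step 2.

The proof below is the standard compactness argument for cutting-plane and discretization methods (Kelley 1960, Blankenship and Falk 1976).

**Theorem 2.** *Suppose that the refinement in step 4 either (i) would drive the largest distance between consecutive points of $\mathcal I$ to zero in an infinite run, or (ii) always adds the point $x$ of step 3. Then Algorithm 1 stops after finitely many iterations, and its output satisfies*

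$$|E-E^*|\le\varepsilon\qquad\text{and}\qquad\|p-f\|\le E+\tau.\qquad\square$$

*Proof.* The function $f$ is uniformly continuous, and every $p\in\mathcal P_B$ is Lipschitz with constant $\max\{|\underline C|,|\overline C|\}$. Hence there is an $h>0$, independent of $p$, such that $p-f$ changes by at most $\varepsilon/2$ over any distance of at most $h$.

By (A), $|p-f|\le e$ on $\mathcal I$. So whenever the test in step 4 fails, $x$ is farther than $h$ from $\mathcal I$. Under (i), this is eventually impossible. Under (ii), the points $x$ of the failed tests are pairwise more than $h$ apart, so there are only finitely many.

By (B), $e\le E^*+\varepsilon/2$. At termination we therefore have

$$E^*-\tau\le\|p-f\|-\tau\le E\le e+\varepsilon/2\le E^*+\varepsilon.\qquad\square$$

**Remark 2.** The estimate $|E-E^*|\le\varepsilon$ is the form of $\varepsilon$-optimality derived by Rebennack and Krasko (2020, Theorem 3). For the true error, Theorem 2 gives $\|p-f\|\le E^*+\varepsilon+\tau$. To guarantee $\|p-f\|\le E^*+\varepsilon$, evaluate exactly or run the algorithm with tolerance $2\varepsilon/3$. □

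## 5. Conclusions

With valid Big-M constants, the exactness of the three models rests on one observation. A segment lying within a gap can be deleted, or tilted toward its right neighbor until it reaches a data point. Either move uses only convex combinations of lines already present, so the bounds on slopes and intercepts need no separate argument. For the same reason, Lemma 1 holds for any convex set of admissible lines.

## References

Blankenship, J. W., J. E. Falk. 1976. Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications* **19** 261–281.

Cromme, L. J., J. Kunath. 2017. Discrete approximation by first-degree splines with free knots. arXiv:1704.05668.

Goldberg, N., Y. Kim, S. Leyffer, T. D. Veselka. 2014. Adaptively refined dynamic program for linear spline regression. *Computational Optimization and Applications* **58** 523–541.

Goldberg, N., S. Rebennack, Y. Kim, V. Krasko, S. Leyffer. 2021. MINLP formulations for continuous piecewise linear function fitting. *Computational Optimization and Applications* **79** 223–233.

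Kelley, J. E. 1960. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics* **8** 703–712.

Kong, L., C. T. Maravelias. 2020. On the derivation of continuous piecewise linear approximating functions. *INFORMS Journal on Computing* **32** 531–546.

Narula, A., S. S. Dey, Y. Xie. 2026. Change-point detection via piecewise linear fitting using MIP. arXiv:2602.11947.

Ploussard, Q., X. Li, M. Pavičević. 2025. Tightening the mixed integer linear formulation for the piecewise linear approximation in general dimensions. arXiv:2508.09395.

Rebennack, S., V. Krasko. 2020. Piecewise linear function fitting via mixed-integer linear programming. *INFORMS Journal on Computing* **32** 507–530.

Toriello, A., J. P. Vielma. 2012. Fitting piecewise linear continuous functions. *European Journal of Operational Research* **219** 86–95.

Warwicker, J. A., S. Rebennack. 2022. A comparison of two mixed-integer linear programs for piecewise linear function fitting. *INFORMS Journal on Computing* **34** 1042–1047.
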